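# Logarithmic Width Eliminates Bad Local Minima of Regularized ReQU Networks Exactly up to Dimension Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang, Sun and Srikant showed that if each neuron of a single-layered ReQU network has its own regularizer coefficient, then $n+1$ neurons suffice for every local minimum to classify $n$ samples correctly. It is natural to hope that far fewer neurons suffice when the data have a margin. We show that this depends on the input dimension $d$. For the same loss, any sufficiently small fixed margin, and coefficients chosen before the data, the smallest width that eliminates all bad local minima is $\Theta(1)$ for $d=1$, $\Theta(\log n)$ for $d=2,3$, and $\Theta(n)$ for every fixed $d\ge4$. Up to dimension three, a geometric progression of coefficients attains the optimal order. The main observation is that the coefficients of the active neurons are, up to sign, critical values of a single function on the sphere $S^d$. This function obeys a uniform version of Sard's theorem exactly when $d\le 3$.

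## 1 Introduction

How many neurons does it take to remove all bad local minima? Liang, Sun and Srikant [1] gave an answer for networks of rectified quadratic units (ReQUs). They attach a cubic regularizer with coefficient $\lambda_j$ to the $j$-th neuron, which makes the loss coercive. If the width exceeds the number $n$ of samples, and the coefficients are small and generic, then every local minimum has zero training error.

Their proof counts degrees of freedom. Each active neuron imposes one equation and each sample supplies one unknown, so it does not matter how easy the data are to classify. A later paper of the same authors [2] assumes a margin and still uses $n+1$ neurons. Yet data with a fixed margin can be fitted by a network whose size does not grow with $n$. This leads to the following question:

> *On data with a fixed margin, can a good choice of $\lambda_1,\dots,\lambda_m$ eliminate all bad local minima at a width $m$ much smaller than $n$?*

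We prove that the answer is yes for $d\le3$ and no for $d\ge4$.

### 1.1 Our Strategy: Counting Critical Values

At a local minimum, the derivatives of the loss at the samples define a piecewise quadratic function on $S^d$, which we call the potential. Each active neuron sits at a critical point of the potential, with critical value $\pm\lambda_j$. If a sample is misclassified, the margin forces all neurons with coefficients in a certain interval to be active. We therefore ask how densely the critical values of a potential can fill an interval.

Roughly speaking, critical values in a region of diameter $r$ differ by about $r^3$, and the sphere splits into $r^{-d}$ such regions. For $d\le2$, the critical values must leave gaps. For $d\ge4$, they can match any given list of coefficients. For $d=3$ the count is inconclusive, and a shortest-path argument supplies a logarithmic gain.

### 1.2 Overview of Main Results

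Let $\gamma$ denote the margin.

- With coefficients in geometric progression, every local minimum has zero training error at width $O(\gamma^{-1})$ for $d=1$, $O(\gamma^{-2}\log n)$ for $d=2$, and $e^{O(\gamma^{-3})}\log n$ for $d=3$.
- For $d\ge2$ and width at most $c\log n$, every choice of coefficients has a bad local minimum on some dataset of constant margin.
- For $d\ge4$, the same failure occurs at all widths up to $cn$.

Section 2 fixes the notation, Section 3 states the results, and Section 4 discusses them. The upper bounds are proved in Section 5, and Section 6 concludes. The lower bounds are proved in the appendix.

### 1.3 Related Works

The closest works are [1, 2]. The lower bound in [1] rests on pairwise obtuse inputs, so it needs the dimension to grow with $n$. Their result at a width independent of $n$ concerns quadratic neurons, which are not universal approximators. The use of an inactive neuron to certify a local minimum appears in [1] and earlier in [3].

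Bad valleys and basins disappear at width of order $n$ [4, 5, 6], and [7] treats most activation regions of much wider ReLU networks. Ji and Telgarsky [8] obtain polylogarithmic width from a margin, but for gradient descent from a random initialization. Our statements concern all local minima.

Sard-type conditions occur as hypotheses in mean-field convergence theory [9, 10]. For ReLU networks, Wojtowytsch [10] verifies such a condition for regular data with $d=2$ and gives evidence against it for $d\ge8$.

Our count for $d=2$ follows the idea of Yomdin's entropy bounds [11]. At the critical smoothness, Bates [12] and Bourgain, Korobkov and Kristensen [13] proved that the critical values form a null set. For $d=3$ we prove a quantitative counterpart for ReQU potentials. For $d=4$ we borrow the device of adding Cantor sets from Grinberg's version [14] of Whitney's counterexample [15], and the use of sums of roots of gaps from [16]. The additional work is to produce prescribed critical values from linearly many unweighted samples with a constant margin. In one dimension, label changes were used to control stationary ReLU networks in [17].

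## 2 Preliminaries

**Network.** We write $|\cdot|$ for the Euclidean norm, $t_+=\max\{t,0\}$, and $\bar x=(x,1)$ for $x\in\mathbb R^d$. A network of width $m$ is
$$f(x;\theta)=\sum_{j=1}^m a_j(v_j\cdot\bar x)_+^2,$$
where $v_j\in\mathbb R^{d+1}$ contains the weights and the bias of neuron $j$.

**Loss and error.** For samples $(x_i,y_i)$ with $y_i=\pm1$ and for $\lambda\in(0,\infty)^m$, the loss of [1] is
$$L(\theta;\lambda)=\sum_i\ell(-y_if(x_i;\theta))+\frac13\sum_{j=1}^m\lambda_j\big(|a_j|^3+2|v_j|^3\big).$$
The training error is the fraction of samples with $y_if(x_i;\theta)\le0$. A local minimum is *bad* if its training error is positive.

**Potential.** Given real weights $z_i$, put
$$\Phi(v)=\sum_i z_i(v\cdot\bar x_i)_+^2,\qquad Z=\sum_i|z_i|,\qquad \|\Phi\|=\max_{S^d}|\Phi|.$$
Critical points and values always refer to the restriction of $\Phi$ to $S^d$. By homogeneity, $u\in S^d$ is critical with value $\mu$ if and only if
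$$\sum_i z_i(u\cdot\bar x_i)_+\,\bar x_i=\mu u.\tag{1}$$

The letter $C$ denotes absolute constants that may change from line to line.

## 3 Main Results

### 3.1 Assumptions

**Assumption 1 (Loss function).** The function $\ell:\mathbb R\to[0,\infty)$ is convex, non-decreasing and $C^2$, and $\ell'(0)=1$.

**Remark:** After scaling, this covers the logistic, exponential and smooth hinge losses. Since $\ell\ge0$, the loss $L$ is coercive, so it has no decreasing path to infinity.

**Assumption 2 (Margin $\gamma\in(0,1]$).** The inputs are distinct and satisfy $|x_i|\le1$. There is a finite network $f^\circ(x)=\sum_k\alpha_k(u_k\cdot\bar x)_+^2$, with $|u_k|=1$ and $\sum_k|\alpha_k|\le1$, such that $y_if^\circ(x_i)\ge\gamma$ for all $i$.

**Remark:** This is the ReQU version of the margin in [2]. The width of $f^\circ$ is unrestricted.

**Definition 1.** A vector $\lambda\in(0,\infty)^m$ is *$(d,n,\gamma)$-benign* if $L(\cdot\,;\lambda)$ has no bad local minimum on any dataset in $\mathbb R^d$ with at most $n$ samples and margin $\gamma$. Let $W_d(n,\gamma)$ be the least $m$ for which such a vector exists.

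Assumption 1 is in force throughout.

### 3.2 Dimension at Most Three

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $k$ be $\lceil C\gamma^{-1}\rceil$, $\lceil C\gamma^{-2}\rceil$ or $\lceil\exp(C\gamma^{-3})\rceil$ for $d=1,2,3$ respectively, and let*
$$\lambda_j=\frac\gamma2\,2^{(j-1)/k},\qquad j=1,\dots,m.$$
*Then $\lambda$ is $(d,n,\gamma)$-benign in both of the following cases:*

1. *$d=1$ and $m\ge k$;*
2. *$d\in\{2,3\}$ and $m\ge k\log_2(2\ell(1)n)$.*

**Remarks:** (i) The coefficients are explicit, and there is no data-dependent exceptional set. (ii) Part 2 also applies to inputs lying in an unknown $d$-dimensional affine subspace of a larger space. Indeed, by (1), critical points with nonzero value lie in the span of the $\bar x_i$, and Lemma 2 below uses only $|\bar x_i|^2\le2$.

### 3.3 Lower Bounds and the Threshold

**Theorem 2.** *There are absolute constants $c,\gamma_0,n_0>0$ with the following property. Let $n\ge n_0$, and suppose that*

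1. *$d\ge2$ and $m\le c\log n$, or*
2. *$d\ge4$ and $m\le cn$.*

*Then for every $\lambda\in(0,\infty)^m$ there is a dataset with at most $n$ samples and margin $\gamma_0$ on which $L(\cdot\,;\lambda)$ has a local minimum with training error at least $c$.*

Together with the linear upper bound of Proposition 1 below, the two theorems determine the order of the required width in every dimension.

**Corollary 1.** *For fixed $d$ and fixed $0<\gamma\le\gamma_0$, as $n\to\infty$,*
$$W_d(n,\gamma)=\begin{cases}\Theta(1),&d=1,\\ \Theta(\log n),&d=2,3,\\ \Theta(n),&d\ge4.\end{cases}$$

## 4 Discussions

### 4.1 Choosing the Coefficients Before the Data

In [1, Theorem 1], the admissible coefficients depend on the dataset, whereas ours depend only on $d$, $n$ and $\gamma$. A lemma from the same paper shows that linear width still suffices in our setting.

**Proposition 1.** $W_d(n,\gamma)\le(d+1)n+1$.

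**Proof:** Lemma 3 and Corollary 1 of [1] give the following for $m>(d+1)n$ and almost every $\lambda\in\mathbb R^m$. For all $\zeta_1,\dots,\zeta_n\in\mathbb R^{d+1}$ and all $A_{ij}\in\{-1,0,1\}$, one of the matrices $\lambda_jI-\sum_iA_{ij}\zeta_i\zeta_i^\top$ is non-singular.

Take such a $\lambda$ in $(0,\gamma)^m$. At a bad local minimum, Lemma 1 below makes every $\lambda_j$ a critical value up to sign. By (1), all $m$ matrices are then singular for $\zeta_i=|z_i|^{1/2}\bar x_i$ and suitable $A_{ij}$, a contradiction. ∎

### 4.2 Equal and Generic Coefficients

Unequal coefficients are essential in Theorem 1. For $d\ge2$ and $m=1$, Theorem 2 gives a bad local minimum on a dataset of bounded size. Splitting its neuron into equal copies preserves inequality (4) of Appendix A. Hence equal coefficients fail at every width.

Generic coefficients do not avoid Theorem 2. When $\ell$ is strictly convex, the bad local minima that we construct survive all small perturbations of $\lambda$ and of the inputs. This is shown at the end of Appendix C.

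## 5 Proof of Theorem 1

**Proof:** Suppose that $\theta$ is a bad local minimum.

**Step 1: small coefficients are critical values.**

**Lemma 1.** *Consider at most $n$ samples with margin $\gamma$. Let $\theta$ be a bad local minimum, and let $z_i=y_i\ell'(-y_if(x_i;\theta))$. Then $1\le Z\le\ell(1)n$. Whenever $\lambda_j<\gamma Z$, one of $\pm\lambda_j$ is a critical value of $\Phi$.*

**Step 2: critical values leave gaps.**

**Lemma 2.** *Suppose that $|\bar x_i|^2\le2$ for all $i$, and that $\Phi$ has $k\ge2$ critical values at mutual distances at least $\delta$. Then*
$$k\delta\le CZk^{-1/2}\quad\text{if }d=2,\qquad\qquad k\delta\le CZ(\log k)^{-1/3}\quad\text{if }d=3.$$

**Lemma 3.** *If $d=1$, the margin is $\gamma$, and $y_iz_i\ge0$ for all $i$, then $\Phi$ has at most $C/\gamma$ critical values.*

For $d=1$, the distinct numbers $\lambda_1,\dots,\lambda_k$ are smaller than $\gamma\le\gamma Z$. Lemmas 1 and 3 then contradict the choice of $k$.

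Now let $d\in\{2,3\}$. Since $1\le Z\le\ell(1)n$ and $m\ge k\log_2(2\ell(1)n)$, exactly $k$ coefficients lie in $[\gamma Z/2,\gamma Z)$. Their mutual distances are at least
$$\frac{\gamma Z}{2}(2^{1/k}-1)\ge\frac{\gamma Z}{3k}.$$
Lemmas 1 and 2 give $\gamma\le Ck^{-1/2}$ for $d=2$ and $\gamma\le C(\log k)^{-1/3}$ for $d=3$. Both contradict the choice of $k$. ∎

### 5.1 Proof of Lemma 1

The local computations are those of [1]. The first-order conditions are
$$\Phi(v_j)=\lambda_j|a_j|a_j,\qquad a_j\nabla\Phi(v_j)=2\lambda_j|v_j|v_j.$$
Since $v\cdot\nabla\Phi(v)=2\Phi(v)$, they imply $\lambda_j|a_j|^3=a_j\Phi(v_j)=\lambda_j|v_j|^3$. If $a_j\ne0$, then $v_j/|v_j|$ satisfies (1) with $\mu=\operatorname{sgn}(a_j)\lambda_j$.

Otherwise $(a_j,v_j)=0$. Moving this neuron to $(\pm t,tu)$, with $t>0$ and $|u|=1$, changes the loss by $t^3(\lambda_j\mp\Phi(u))+O(t^6)$. Hence $\lambda_j\ge\|\Phi\|$. This cannot happen when $\lambda_j<\gamma Z$, because
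$$\gamma Z\le\sum_iz_if^\circ(x_i)=\sum_k\alpha_k\Phi(u_k)\le\|\Phi\|.$$

A misclassified sample has $|z_i|\ge\ell'(0)=1$, so $Z\ge1$. Finally, put $s_i=-y_if(x_i;\theta)$. Then $\sum_i\ell'(s_i)s_i=-\sum_ja_j\Phi(v_j)\le0$. Convexity and $\ell\ge0$ give $\ell'(s_i)(1-s_i)\le\ell(1)$. Summing over $i$ yields $Z\le\ell(1)n$. ∎

### 5.2 Proof of Lemma 2

Since $\|\Phi\|\le2Z$, we may assume that $k$ is large. Let $E$ contain one critical point for each of the $k$ values. Distances on spheres are geodesic.

**Step 1: comparing two critical points.** Let $u,u'$ be critical with values $\mu,\mu'$, and suppose $|u-u'|\le1$. Put $\alpha_i=u\cdot\bar x_i$ and $\alpha_i'=u'\cdot\bar x_i$. By (1),
$$(\mu-\mu')\,u\cdot u'=\sum_iz_i\big[(\alpha_i)_+\alpha_i'-(\alpha_i')_+\alpha_i\big].$$
The bracket vanishes unless $\alpha_i\alpha_i'<0$. In that case its absolute value is $|\alpha_i\alpha_i'|\le(\alpha_i-\alpha_i')^2/4\le|u-u'|^2/2$. As $u\cdot u'\ge1/2$, we get
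$$|\mu-\mu'|\le|u-u'|^2\sum_{i:\ \alpha_i\alpha_i'<0}|z_i|.\tag{2}$$

**Step 2: shortest paths.** Fix $r\le1/3$, and join two points of $E$ by a geodesic edge when their distance is at most $3r$. The resulting graph has at most $Cr^{-d}$ components. In each component, select a path with the fewest edges from the lowest value to the highest.

Let $\Gamma_i=S^d\cap\bar x_i^\perp$. A *crossing* of $\Gamma_i$ is a selected edge whose endpoints lie strictly on opposite sides of $\Gamma_i$. We locate it at the point where it meets $\Gamma_i$, and its nearer endpoint is within $3r/2$ of that point. Let $\nu_i(r)$ be the number of crossings.

The values in a component with $k'$ vertices span at least $(k'-1)\delta$. Summing (2) along the selected paths gives
$$(k-Cr^{-d})\,\delta\le9r^2\sum_i|z_i|\,\nu_i(r).\tag{3}$$
Because the selected paths are shortest paths, we also have:

$(*)$ A set of vertices with mutual graph distances at most $D$ touches at most $2(D+1)$ selected edges.

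A ball of radius $5r/2$ is covered by $C$ sets of diameter at most $3r$. By $(*)$, a cap of radius $r$ in $\Gamma_i$ therefore contains at most $C$ crossings.

For $d=2$, this gives $\nu_i(r)\le C/r$. Taking $r$ to be a large constant times $k^{-1/2}$ in (3) proves the first claim.

**Step 3: the gain in dimension three.** Now $\Gamma_i$ is a two-dimensional sphere. Let $1\le D\le1/r$. Cover $\Gamma_i$ by $C(Dr)^{-2}$ caps of radius $Dr$ whose doubles have bounded overlap. Call a cap *full* if all its points are within $r$ of $E$.

Take two crossings in a full cap. Join them by an arc in the cap, divide the arc into at most $2D+1$ pieces of length at most $r$, and replace each division point by a point of $E$ within distance $r$. This connects the nearer endpoints of the two crossings by at most $2D+3$ edges. By $(*)$, a full cap has at most $CD$ crossings. All full caps together thus have at most $C/(Dr^2)$.

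Next take a cap that contains a crossing and is not full. On this cap, $\operatorname{dist}(\cdot,E)$ takes a value above $r$ and a value at most $3r/2$. It therefore takes a value in $[r,3r/2]$. So the doubled cap contains an open disc of radius $r/2$ lying in
$$\Omega_r=\{u\in S^3:\ r/2<\operatorname{dist}(u,E)<2r\}.$$
There are at most $Cr^{-2}\operatorname{area}(\Gamma_i\cap\Omega_r)$ such caps, and each has at most $CD^2$ crossings. Altogether,
$$r^2\nu_i(r)\le C\big(D^{-1}+D^2\operatorname{area}(\Gamma_i\cap\Omega_r)\big).$$

Let $r$ range over the powers of $1/4$ in $[k^{-1/4},k^{-1/8}]$. There are at least $(\log k)/C$ of them, the sets $\Omega_r$ are disjoint, and $Cr^{-3}\le k/2$. Averaging (3) over these radii gives
$$k\delta\le CZ\big(D^{-1}+D^2/\log k\big).$$
The choice $D=(\log k)^{1/3}$ completes the proof. ∎

### 5.3 Proof of Lemma 3

The function $f^\circ$ is $3$-Lipschitz on $[-1,1]$, so the sorted samples change label at most $3/\gamma$ times. Write $\bar x_i=|\bar x_i|(\cos\alpha_i,\sin\alpha_i)$, where $\alpha_i\in[\pi/4,3\pi/4]$ is monotone in $x_i$. The function $\psi(\alpha)=\frac{d}{d\alpha}\Phi(\cos\alpha,\sin\alpha)$ satisfies
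$$\psi''+4\psi=2\sum_iz_i|\bar x_i|^2\big(\delta_{\alpha_i-\pi/2}-\delta_{\alpha_i+\pi/2}\big),$$
where $\delta_\alpha$ is a point mass. Split the circle into at most $C/\gamma$ arcs, each shorter than $\pi/2$, on which the right side has one sign.

On an interval shorter than $\pi/2$, the Dirichlet Green function of $-(d^2/d\alpha^2+4)$ is positive. Hence, between two zeros in one arc, $\psi$ either has no zero or vanishes identically. Each arc therefore carries at most two critical values. ∎

## 6 Conclusions

For the coercive ReQU loss of [1], a margin reduces the required width from linear to at most logarithmic exactly when the input dimension is at most three. Our bounds are sharp in $n$. We have not determined the optimal dependence on $\gamma$, and we make no claim about the time needed to reach a local minimum. The count in Section 1.1 suggests the threshold $d=p+1$ for the activation $t_+^p$, which we leave open for $p\ne2$.

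## Appendix A. From Peaks to Local Minima

We first reduce Theorem 2 to the construction of a potential. For a finite list $\mathcal D$ of labelled points, with repetitions allowed, write
$$\Phi_{\mathcal D}(v)=\sum_iy_i(v\cdot\bar x_i)_+^2.$$
Call $v$ a *peak of height $\mu$* if $v\cdot\bar x_i\ne0$ for all $i$ and, near $v$, the function $\mu|\cdot|^2-\Phi_{\mathcal D}$ equals a positive semidefinite quadratic form with kernel $\mathbb Rv$.

We say that $\mathcal D$ *traps* $\lambda$ if there are an ordered set $J\subset\{1,\dots,m\}$ and peaks $v_j$ of height $\lambda_j$, for $j\in J$, such that:

- **(T1)** $\lambda_j>\|\Phi_{\mathcal D}\|$ for every $j\notin J$.
- **(T2)** For each $j\in J$ there are two samples at which $v_j\cdot\bar x$ takes distinct positive values, and at which $v_{j'}\cdot\bar x<0$ for all $j'$ preceding $j$.

**Lemma 4.** *Suppose that $\mathcal D$ traps $\lambda$ and that no point carries both labels. Then an arbitrarily small displacement of the inputs makes them distinct and gives $L(\cdot\,;\lambda)$ a local minimum $\theta^*$ with $f(\cdot\,;\theta^*)\ge0$.*

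**Proof:** Let $u_j=v_j/|v_j|$ and $f_\rho(x)=\rho\sum_{j\in J}(u_j\cdot\bar x)_+^2$. Treat the distinct locations in $\mathcal D$ as a variable $X$, with initial value $X^0$. Fix distinct vectors $\zeta_i\in\mathbb R^d$, and let $x_i$ be the location of sample $i$ plus $\rho\zeta_i$. Define
$$z_i=y_i\ell'(-y_if_\rho(x_i)),\qquad \Psi_j(X,\rho)=\sum_iz_i(u_j\cdot\bar x_i)_+\bar x_i-\lambda_ju_j\quad(j\in J).$$
The map $\Psi$ is $C^1$ near $(X^0,0)$ and vanishes at that point.

**Step 1: $D_X\Psi(X^0,0)$ is onto.** Restrict the derivative to the locations in (T2). It is then block triangular, so it suffices to treat one diagonal block.

Let $x,x'$ be the two locations for $j$, and write $u_j=(w,b)$. Then $w\cdot(x-x')\ne0$. Suppose that $q=(q',q_0)$ annihilates the image of the block. Then
$$(q\cdot\bar x)\,w+(u_j\cdot\bar x)\,q'=0,$$
and the same holds at $x'$. So $q'=-\alpha w$ for some $\alpha$, and $q\cdot\bar x=\alpha\,u_j\cdot\bar x$ at both locations. Subtracting gives $-\alpha\,w\cdot(x-x')=\alpha\,w\cdot(x-x')$. Hence $\alpha=0$ and $q=0$.

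**Step 2: the local minimum.** By the implicit function theorem, $\Psi(X,\rho)=0$ has solutions with $X\to X^0$ as $\rho\downarrow0$. Fix a small $\rho>0$. The inputs are then distinct. Let $\Phi$ be the potential with weights $z_i$.

By continuity, $\lambda_j>\|\Phi\|$ for $j\notin J$. For $j\in J$, the function $\Phi$ is a quadratic form near $u_j$, and $u_j$ is an eigenvector with eigenvalue $\lambda_j$. The other eigenvalues are smaller, again by continuity.

Let $\theta^*$ have $(a_j,v_j)=\rho^{1/3}(1,u_j)$ for $j\in J$, and zero for the other neurons. Its output is $f_\rho$, and its regularizer equals $\rho\sum_{j\in J}\lambda_j=\sum_iz_if_\rho(x_i)$. The convexity of $\ell$ and the inequality $(|a|^3+2|v|^3)/3\ge|a||v|^2$ give, for every $\theta=(a_j,v_j)_j$,
$$L(\theta;\lambda)-L(\theta^*;\lambda)\ge\sum_{j=1}^m\big(\lambda_j|a_j||v_j|^2-a_j\Phi(v_j)\big).\tag{4}$$
Every term on the right is non-negative when $\theta$ is near $\theta^*$. ∎

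## Appendix B. Peaks of Prescribed Heights

We start with well-separated positive and negative samples whose potentials cancel near the points of a lattice. We then create peaks by rearranging only the positive samples, which keeps the two classes apart.

**Coordinates.** Let $d\in\{2,4\}$. In $\mathbb R^{d-1}$, put $\omega_1=0$ and $\omega_p=e_{p-1}/20$ for $2\le p\le d$. For $v=(v_0,v',b)\in\mathbb R\times\mathbb R^{d-1}\times\mathbb R$, let $t_p(v)=\omega_p\cdot v'+b$. Then $(v_0,t_1,\dots,t_d)$ are linear coordinates. Define
$$G=\{v:\ v_0=1,\ |t_p(v)|\le1/20\text{ for all }p\}.$$
On $G$ we have $1\le|v|\le4$.

For $q\in\{-2,\dots,2\}$, let $\omega_{p,q}=\omega_p+2q\omega_2$. These $5d$ points have norm at most $1/4$ and mutual distances at least $1/20$. For $x=(-\tau,\omega_{p,q})$,
$$v\cdot\bar x=t_{p,q}(v)-\tau v_0,\qquad t_{p,q}=t_p+2q(t_2-t_1).$$
We call $\{(-\tau,\omega_p):|\tau|\le1/2\}$ *segment $p$*.

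**Background.** Let $N$ be even, and let $(n_{-2},\dots,n_2)=(1,-4,6,-4,1)$. For every $p$, $q$ and $\tau\in\frac1N(\mathbb Z+\frac12)$ with $|\tau|<1/2$, take $|n_q|$ copies of $(-\tau,\omega_{p,q})$ with label $\operatorname{sgn}n_q$. This list $\mathcal B$ has $8dN$ samples of each label.

**Lemma 5.** *On $G$ we have $|\Phi_{\mathcal B}|\le1$. If $v\in G$ has all $t_p(v)\in\frac1N\mathbb Z$, then $\Phi_{\mathcal B}$ vanishes near $v$, and $v\cdot\bar x\neq0$ for all samples of $\mathcal B$.*

**Proof:** For $|t|\le1/2$, put $Y=N(t+1/2)$, and let $y$ be $Y$ minus a nearest integer. Direct summation gives
$$\sum_\tau(t-\tau)_+^2=\frac1{N^2}\Big(\frac{Y^3}3-\frac Y{12}+\frac y{12}-\frac{y^3}3\Big).$$
We apply this with $t=t_{p,q}(v)$, which has absolute value at most $9/20$ on $G$.

The weights $n_q$ annihilate cubic polynomials in $q$. Since $Y$ is affine in $q$, the terms in $Y$ cancel. The remaining terms sum to at most $16d/(24N^2)\le1$ in absolute value.

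At a lattice point, all the $Y$ are integers, so no $v\cdot\bar x$ vanishes. Nearby, $y$ is also affine in $q$, so the terms in $y$ cancel as well. Homogeneity extends this from the slice $v_0=1$ to a full neighborhood. ∎

**Ramps.** Let $A$ be a large absolute integer. Given levels $0=\mu_0\le\mu_1\le\dots\le\mu_M$, define
$$h_k=\mu_k-\mu_{k-1},\qquad r_k=\frac AN\big(1+\lfloor(N^2h_k)^{1/3}\rfloor\big),\qquad s_k=r_1+\dots+r_k,\quad s_0=0.$$
We call $s_k$ the *position* of entry $k$, and $s_M$ the *length* of the list of levels. The definitions give
$$Nr_k\ge A,\qquad A^3h_k\le Nr_k^3\le4A^3(h_k+N^{-2}),\qquad s_M\le\frac{AM}N+A\sum_k\Big(\frac{h_k}N\Big)^{1/3}.\tag{5}$$

**Lemma 6.** *Fix $p$, and suppose that $s_M\le1/40$. For each $k$, the $6Nr_k$ samples on segment $p$ with $s_{k-1}<\tau<s_k$ can be replaced by a group of at most $7Nr_k$ positive samples so that the following hold. Here $F_p$ denotes the total change in the potential.*

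*(a) Group $k$ lies within $r_k/400$ of segment $p$.*

*(b) For $v\in G$, the values $v\cdot\bar x$ on group $k$ are not all equal. They are negative if $t_p(v)\le s_{k-1}$, and positive if $t_p(v)\ge s_k$.*

*(c) For each $k\ge1$ there is $\delta_k\ge1$ such that, near every point of $G$ with $t_p=s_k$,*
$$F_p(v)=\mu_k|v|^2-\delta_k\big(t_p(v)-s_kv_0\big)^2.$$

*(d) On $G$, we have $F_p(v)\le|v|^2\max_k(\mu_{k-1}+7Nr_k^3)$.*

**Proof:** Put $\delta_0=0$. For $k\ge1$, choose $\delta_k\in[1,2)$ with $\mu_k-\delta_k\in\mathbb Z$. Let $\xi_k=(-s_k,\omega_p,1)$. We will arrange that, in group $k$,
$$\sum_{\rm new}\bar x\bar x^\top-\sum_{\rm old}\bar x\bar x^\top=h_kI-\delta_k\xi_k\xi_k^\top+\delta_{k-1}\xi_{k-1}\xi_{k-1}^\top.\tag{6}$$

Write $r=r_k$, $h=h_k$ and $x^\circ=(-(s_{k-1}+s_k)/2,\ \omega_p)$. Equation (6) prescribes the number $K$ of new points, the sum $g$ of the vectors $x-x^\circ$, and the sum $\Sigma$ of the matrices $(x-x^\circ)(x-x^\circ)^\top$:
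$$K=6Nr+h-\delta_k+\delta_{k-1},\qquad g=-hx^\circ+\tfrac r2(\delta_k+\delta_{k-1})e_1,$$
$$\Sigma=\sigma e_1e_1^\top+h(I+x^\circ x^{\circ\top}),\qquad\sigma=\tfrac{Nr}2(r^2-N^{-2})+\tfrac{r^2}4(\delta_{k-1}-\delta_k).$$
The choice of the $\delta_k$ makes $K$ an integer. By (5),
$$K=6Nr\,(1+O(1/A)),\qquad\sigma=\tfrac12Nr^3\,(1+O(1/A)),\qquad|g|/K=O(r/A).$$

For large $A$ we thus have $d<K\le7Nr$, $K\ge2h$ and $K\sigma\ge8r^2$. Since $gg^\top\preceq2h^2x^\circ x^{\circ\top}+8r^2e_1e_1^\top$, the matrix $V=\Sigma/K-gg^\top/K^2$ is positive semidefinite. Moreover,
$$V/r^2=\tfrac1{12}e_1e_1^\top+O(1/A).$$

For $1\le l\le K$, let $\varphi_l=\pi(l-\frac12)/K$ and $\eta_l=\sqrt2(\cos\varphi_l,\dots,\cos d\varphi_l)$. Then $\sum_l\eta_l=0$ and $\sum_l\eta_l\eta_l^\top=KI$. The points
$$x_l=x^\circ+g/K+V^{1/2}\eta_l$$
therefore satisfy (6). By continuity of the matrix square root, we can fix $A$ so large that $x_l$ is always within $r/400$ of $x^\circ+(r/\sqrt6)\cos\varphi_l\,e_1$. This proves (a).

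For $v\in G$, it follows that
$$\Big|\,v\cdot\bar x_l-\Big(t_p(v)-\frac{s_{k-1}+s_k}2+\frac r{\sqrt6}\cos\varphi_l\Big)\Big|\le\frac r{100}.$$
Since $1/\sqrt6+1/100<1/2$, this gives the signs in (b). Comparing $l=1$ with $l=K$ shows that the values are not all equal. The removed samples obey the same sign rule, so summing (6) over the first $k$ groups gives (c).

For (d), suppose that $s_{k-1}\le t_p(v)\le s_k$. The earlier groups contribute at most $\mu_{k-1}|v|^2$ to $F_p$, group $k$ contributes at most $7Nr_k^3$, and the later groups contribute nothing. If $t_p(v)\le0$, then $F_p(v)=0$. If $t_p(v)\ge s_M$, then $F_p(v)\le\mu_M|v|^2$, and $\mu_M\le\mu_{M-1}+Nr_M^3$. ∎

After Lemma 6 is applied on all $d$ segments, the list has at most $17dN$ samples. Its potential is therefore at most $34dN$ in absolute value on $S^d$.

## Appendix C. Proof of Theorem 2

It suffices to treat $d=2$ and $d=4$. Appending zero coordinates to the inputs preserves the margin. It also preserves local minima, since the new weights only increase the regularizer.

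In each case we construct a list that traps $\lambda$ and has a constant fraction of negative samples. Its two classes will lie in disjoint compact subsets $X_+$ and $X_-$ of the open unit ball, and these sets will not depend on $m$, $n$ or $\lambda$.

This is enough. Networks with a continuous non-polynomial activation approximate every continuous function uniformly on compact sets [18]. So one fixed ReQU network exceeds $1$ near $X_+$ and is below $-1$ near $X_-$. Normalizing it gives an absolute margin $\gamma_0>0$. Lemma 4 then supplies a dataset with this margin and a local minimum that misclassifies every negative sample.

### C.1 Dimension Two

Let $N$ range over the powers of two in $[\sqrt n,n/34]$. For large $n$, there are at least $\frac13\log_2n$ of them. For each $j$, a geometric series gives
$$\sum_{N:\ \lambda_j\le68N}(\lambda_j/N)^{1/3}\le20.$$
If $m\le c\log n$ with $c$ small, some $N$ therefore satisfies
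$$\frac{Am}N+A\sum_{j\in J}\Big(\frac{\lambda_j}N\Big)^{1/3}\le\frac1{40},\qquad\text{where }J=\{j:\lambda_j\le68N\}.$$

On both segments, apply Lemma 6 to the sorted levels $\lambda_j/2$, with one entry for each $j\in J$. This is allowed by (5). Let $v_j\in G$ have both $t_1$ and $t_2$ equal to the position of the entry of $j$.

By Lemma 5 and Lemma 6(b, c), the point $v_j$ is a peak of height $\lambda_j$. If $J$ is ordered by position, Lemma 6(b) gives (T2). The potential is bounded by $68N$, which gives (T1).

There are at most $34N\le n$ samples, and $16N$ of them are negative. The negative samples lie on four fixed segments. By Lemma 6(a), the positive samples stay at distance at least $1/40$ from those segments. This proves part 1.

### C.2 Dimension Four

We write each coefficient as a sum of four numbers taken from thin Cantor sets, and we produce one summand on each segment. The leading digits come from a fixed number of step functions, and the remaining digits come from Lemma 6.

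Put $\kappa=1/(28A^3)$, and let $B$ be a sufficiently large absolute power of two. Then let $C_1$ be a constant sufficiently large in terms of $A$ and $B$. Choose a multiple $N$ of $80AB$ in $[C_1m,2C_1m]$.

The interval $[200N,400N]$ contains more than $m$ multiples of $2B^4$. So we can choose one of them, $U$, such that
$$\text{no }\lambda_j\text{ lies in }(15U,\ 15U+10].\tag{7}$$
Set $J=\{j:\lambda_j\le15U\}$. For $p=1,\dots,4$, set $T_p=2^{p-1}U$ and $H_p=T_pB^{-4}$.

**Step 1: digits.** Let
$$\mathcal K=\Big\{15\sum_{k\ge1}\epsilon_k16^{-k}:\ \epsilon_k\in\{0,1\}\Big\}\subset[0,1].$$
Expansion in base $16$ shows that $\mathcal K+2\mathcal K+4\mathcal K+8\mathcal K=[0,15]$. Also, $\mathcal K$ is the union of $B$ sets $g_\beta+B^{-4}\mathcal K$, where
$$0=g_0<g_1<\dots<g_{B-1}=1-B^{-4}$$
are integer multiples of $B^{-4}$. For each $j\in J$ we may thus write
$$\lambda_j=\sum_{p=1}^4\big(T_p\,g_{\beta(p,j)}+H_p\,\vartheta_{p,j}\big),\qquad\vartheta_{p,j}\in\mathcal K.\tag{8}$$

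**Step 2: ramps.** Fix $p$, and choose $l_0=O(\log N)$ with $(1-\kappa)^{l_0}H_p\le\kappa$. After the initial level $0$, list the following numbers in non-decreasing order:

- the numbers $H_p\vartheta_{p,j}$, with one entry for each $j\in J$;
- the numbers $H_p(1-(1-\kappa)^l)$ for $1\le l\le l_0$;
- the number $H_p$.

The entries of the second kind ensure that
$$h_k\le\kappa\,(H_p-\mu_{k-1}+1).\tag{9}$$

For every $l\ge1$, all the entries are covered by $C2^l$ intervals of length $16^{-l}H_p$. So at most $C2^l$ increments exceed $16^{-l}H_p$, and
$$\sum_kh_k^{1/3}\le CH_p^{1/3}\sum_{l\ge1}2^l\,16^{-l/3}\le CH_p^{1/3},$$
with $C$ independent of $B$. This is where four dimensions are needed. With three summands the base would be $8$, and the series would diverge.

By (5), the length of the list is at most $A(m+l_0+1)/N+CB^{-4/3}$. For large $B$ and then large $C_1$, this is at most $1/(80B)$. Append copies of $H_p$, each of which adds $A/N$ to the length, until the length is exactly $1/(40B)$.

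Now repeat this sequence of increments $B$ times, and number the copies $0,\dots,B-1$. The total length is $1/40$, so Lemma 6 applies on segment $p$. In copy $\beta$, the entry of $j$ has level $(\beta+\vartheta_{p,j})H_p$, and its position lies in
$$\Big(\frac\beta{40B},\ \frac{\beta+1/2}{40B}\Big].\tag{10}$$
By (5), we have $7Nr_k^3\le(h_k+N^{-2})/\kappa$. Together with (9) and Lemma 6(d), this yields
$$F_p(v)\le(BH_p+2)|v|^2\qquad\text{for }v\in G.\tag{11}$$

**Step 3: steps.** Let $\varepsilon=1/(4000B)$ and $R=1+8/\varepsilon$. For $x=(-\tau,\omega_p)+\varepsilon e_2\in\mathbb R^4$, define
$$S_{p,\tau}(v)=\frac12\sum_{l=1}^5\Big[\big(v\cdot(R\bar x+e_l)\big)_+^2+\big(v\cdot(R\bar x-e_l)\big)_+^2-2\big(v\cdot R\bar x\big)_+^2\Big].$$
A second difference of $t_+^2$ with step $s$ lies in $[0,2s^2]$. It equals $2s^2$ if all three arguments are positive, and $0$ if all are negative. Hence $0\le S_{p,\tau}(v)\le|v|^2$, and for $v\ne0$,
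$$S_{p,\tau}(v)=\begin{cases}|v|^2&\text{if }t_p(v)-\tau v_0\ge2\varepsilon|v|,\\ 0&\text{if }t_p(v)-\tau v_0\le-2\varepsilon|v|.\end{cases}\tag{12}$$
In both cases, none of the arguments vanishes.

The function $2S_{p,\tau}$ is the potential of the following list: $10R^2$ negative copies of $x$, $R^2$ positive copies of each $x\pm e_l/R$ for $l\le4$, and $(R\pm1)^2$ positive copies of $Rx/(R\pm1)$. The positive points differ from $x$ and lie within $\varepsilon/8$ of it.

For each $p$, add samples with total potential
$$\sum_{\beta=1}^{B-1}\big(T_p(g_\beta-g_{\beta-1})-H_p\big)\,S_{p,\,(\beta-1/4)/(40B)}\;-\;U\,S_{p,\,1/30}.$$
This is possible because all coefficients are even integers, and labels can be reversed for the last term. We call the terms of the sum *up-steps*. Their coefficients are non-negative and add up to $T_p-BH_p$. Let $\mathcal D$ be the resulting list.

**Step 4: peaks.** For $j\in J$, define $v_j\in G$ by letting $t_p(v_j)$ be the position of the entry of $j$ in copy $\beta(p,j)$.

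By (10) and (12), near $v_j$ the functions $S_{p,\tau}$ of the first $\beta(p,j)$ up-steps of segment $p$ equal $|v|^2$, and the other steps of that segment vanish. These steps contribute $(T_pg_{\beta(p,j)}-\beta(p,j)H_p)|v|^2$. Combining this with Lemma 5, Lemma 6(c) and (8), we find that near $v_j$,
$$\Phi_{\mathcal D}(v)=\lambda_j|v|^2-\sum_{p=1}^4\delta_{p,j}\big(t_p(v)-t_p(v_j)v_0\big)^2,\qquad\delta_{p,j}\ge1.$$
No sample has $v_j\cdot\bar x=0$, so $v_j$ is a peak of height $\lambda_j$. The numbers $t_1(v_j)$ are distinct. Ordering $J$ by them, we obtain (T2) from Lemma 6(b).

**Step 5: the global bound.** We show that $\|\Phi_{\mathcal D}\|\le15U+9$, which gives (T1) by (7).

Let $|v|=1$. The background and the ramps together contribute at most $136N<U$ in absolute value. Thus $\Phi_{\mathcal D}(v)\ge-5U$.

Suppose that, for some $p$, all up-steps of segment $p$ vanish at $v$, or $S_{p,1/30}(v)=1$. Then the steps contribute at most $14U$, so $\Phi_{\mathcal D}(v)\le15U$.

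Otherwise, (12) gives numbers $\tau_p\in[0,1/40]$ such that
$$\tau_pv_0-2\varepsilon\le t_p(v)\le v_0/30+2\varepsilon\qquad(p=1,\dots,4).$$
With $\varepsilon=0$, these inequalities would force $v_0>0$ and $0\le t_p(v)/v_0\le1/30$. By compactness, for large $B$ they force $v$ to be a positive multiple of a point of $G$. Lemma 5 and (11) then give
$$\Phi_{\mathcal D}(v)\le1+\sum_p(BH_p+2)+\sum_p(T_p-BH_p)=15U+9.$$
Hence $\mathcal D$ traps $\lambda$.

**Step 6: size and separation.** The list has at most $68N+CR^2U=O(m)$ samples, and at least $32N$ of them are negative. For $m\le cn$ with $c$ small, it has at most $n$ samples.

The samples of the steps occupy finitely many fixed points, each with a single label. These points lie at distance between $7\varepsilon/8$ and $9\varepsilon/8$ from their segment. Since $r_k\le1/(80B)$, the samples of the ramps lie within $\varepsilon/8$ of their segment. All other samples lie on the fixed segments of the background. So the two classes lie in fixed disjoint compact sets, which proves part 2. ∎

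**Remark:** Suppose that $\ell$ is strictly convex and that a point $\theta$ near $\theta^*$ has the same loss. Equality in the derivation of (4) forces the same predictions, the same zero neurons, the same directions $u_j$, and $|a_j|=|v_j|$. By (T2), the features of the active neurons are linearly independent on the samples. Hence $\theta=\theta^*$, and the minimum is strict.

A strict local minimum has a local minimum nearby after any sufficiently small change of $\lambda$ and of the inputs. If $J\ne\emptyset$, the new minimum is still bad, because $f(\cdot\,;\theta^*)>0$ at some negative samples of the background. If $J=\emptyset$, then $\theta^*=0$ itself remains a local minimum, because (T1) is an open condition.
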